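# A Grid-Free Regret Analysis of Variable Selection for High Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection scales Bayesian optimization (BO) to high dimensions by optimizing a few variables at a time. Song, Xue, Huang and Qian bounded the cumulative regret of GP-UCB under an arbitrary selection rule. However, their proof, like the classical one it extends, has to build a grid at every iteration, make confidence bounds hold on the whole grid, and transfer them to the optimum. In this paper, we replace these steps by one uniformly random point. Estimating in two ways the probability that this point beats the sampled one reduces the theorem to a single short lemma. The proof keeps the original exploration parameter, and halves both the failure probability and the cost of the unselected variables. It uses the same properties of the surrogate model as the original proof, which we state explicitly.

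## 1 Introduction

Bayesian optimization (BO) maximizes an expensive black-box function with the help of a Gaussian process (GP) model. When the function has many variables, one can optimize a subset of them at each iteration and fill in the rest by a cheap rule. The subset may be chosen at random [6], from estimated gradients [8], or by Monte Carlo tree search [9].

Song et al. [9, Theorem 4.2] gave one regret bound for all selection rules. It adds to the bound of GP-UCB [10] a term measuring the importance of the variables left out. The difficulty is that the optimum depends on the random function, so a confidence bound for a fixed point does not apply to it. Their proof handles this with three lemmas: one for the sampled points, one for all points of a grid, and one for passing from the grid to the optimum.

In this paper, we compare the sampled point with a single uniformly random point, called the *challenger*. The challenger rarely wins by a wide margin, because the sampled point maximizes the upper confidence bound. If the regret is large, however, the challenger wins whenever it falls in a shrunken copy of the domain around the optimum. Thus, large regret is rare.

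The complete proof is in Appendix A and invokes no earlier regret bound or lemma. Appendix B examines the hypotheses on the surrogate model, and is not needed for the proof.

## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X\subset[0,r]^D$ be convex and compact. The objective $f$ is a differentiable sample path of a GP with kernel $k$, normalized as in [10] so that $k(x,x)\le1$. Evaluating $x^t$ returns $y^t=f(x^t)+\epsilon^t$, with independent noise $\epsilon^t\sim\mathcal N(0,\eta^2)$.

Write $K_t=[k(x^i,x^j)]_{i,j\le t}$ and $\mathbf k_t=[k(x^i,x^t)]_{i<t}$. The posterior variance at $x^t$ before its evaluation is
$$v_t=k(x^t,x^t)-\mathbf k_t^{\mathsf T}(K_{t-1}+\eta^2I)^{-1}\mathbf k_t\in[0,1].$$
The information gain of $x^1,\dots,x^T$ is $\frac12\log\det(I+\eta^{-2}K_T)$, and $\gamma_T$ is its maximum over all choices of $T$ points. Since $1+\eta^{-2}v_t$ is the Schur complement of $I+\eta^{-2}K_{t-1}$ in $I+\eta^{-2}K_t$, every sequence of points satisfies
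$$\sum_{t=1}^T\log(1+\eta^{-2}v_t)=\log\det(I+\eta^{-2}K_T)\le2\gamma_T.\tag{1}$$

### 2.2 Related Analyses

**Discretization.** Srinivas et al. [10] analyzed GP-UCB on continuous domains by a union bound over increasingly fine grids. The simplest presentations that we know, e.g., that of Kristiadi [5, Theorem 6.2], keep this structure. Zheng [12] instead bounded the supremum of the standardized posterior error by metric entropy and Gaussian concentration. This gives sharp orders for particular kernels, but needs heavier tools.

**Variable Selection.** Li et al. [6] carried the analysis of [10] over to random subsets of a fixed size, and Song et al. [9] to arbitrary subsets of variables with unequal importance. Shen and Kingsford [8] treated a fixed subset. With a different exploration parameter, their bound already pays for the unselected variables only once. Hoang et al. [2] obtained sublinear regret by changing the algorithm to search over many random fill-ins. Kim et al. [4] also use random points, as a growing grid on which the acquisition function is maximized.

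**Volume Arguments.** We borrow two classical ideas. Salem and Zygmund [7] bounded the maximum of a random trigonometric polynomial by noting that it stays large on a set of definite measure, and then integrating (see also Kahane [3, Chapter 6]). Blum and Kalai [1] analyzed universal portfolios by shrinking the feasible set toward the optimum and comparing volumes. To our knowledge, these ideas have not previously been used to remove the grid from the bounds of [9, 10].

## 3 Random Challenger Method

We first describe the framework of [9]. At iteration $t$, an arbitrary rule selects a nonempty index set $\mathbb M_t\subseteq[D]=\{1,\dots,D\}$ of size $d_t$. Let $\mathcal X_t$ be the projection of $\mathcal X$ onto these coordinates, which is again convex and compact. Let $\mathcal H_t$ be the information available to the algorithm at this moment, including $\mathbb M_t$ and its own random choices.

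A fill-in strategy completes each $u\in\mathcal X_t$ to a point $x\in\mathcal X$ with $x_{\mathbb M_t}=u$, and $f_t(u)$ denotes the value of $f$ at that point. Any measurable strategy is allowed, including the worst-case one of [9], for which $f_t(u)=\min\{f(x):x\in\mathcal X,\ x_{\mathbb M_t}=u\}$. The algorithm chooses
$$u^t\in\arg\max_{u\in\mathcal X_t}U_t(u),\qquad U_t(u)=\mu_{t-1}(u)+\beta_t^{1/2}\sigma_{t-1}(u),$$
and evaluates the completion $x^t$ of $u^t$.

As in [9], $\mu_{t-1}$ and $\sigma_{t-1}^2$ are taken to be the GP posterior mean and variance. This convention is used through two properties.

- **(P1)** Given $\mathcal H_t$, we have $f_t(u)\sim\mathcal N(\mu_{t-1}(u),\sigma_{t-1}^2(u))$ for each $u\in\mathcal X_t$.
- **(P2)** $\sigma_{t-1}^2(u^t)\le v_t$, as holds with equality for the exact posterior.

The statement in [9] leaves these properties implicit, but its proof uses both. (P1) is the first step in the proofs of Lemmas B.1 and B.2 there. (P2) enters when Lemma 5.4 of [10], which concerns the variances $v_t$, is applied to $\sigma^2_{t-1}(u^t)$.

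The challenger is a point $z$ drawn uniformly from $\mathcal X_t$. It exists only in the analysis and is never evaluated. Given $\mathcal H_t$, it is independent of the function, and we use this independence twice. Fixing $z$ and averaging over the function gives a Gaussian tail. Fixing the function and averaging over $z$ gives a volume.

## 4 Theoretical Analysis

**Regret Analysis.** Let $x^*$ maximize $f$, and let $R_T=\sum_{t=1}^Tr_t$, where $r_t=f(x^*)-f(x^t)$. We use the smoothness assumption of [9].

**Assumption 4.1.** There are $a,b>0$ such that, given $L>0$, each $i\in[D]$ admits $\alpha_i\ge0$ with
$$P\Big(\sup_{x\in\mathcal X}|\partial f/\partial x_i|\le\alpha_iL\Big)\ge1-ae^{-(L/b)^2}.$$

Let $\alpha_i^*$ be the least such $\alpha_i$. Writing "$\le$" inside the probability, where [9] has "$<$", leaves the infimum unchanged and ensures that it is attained. Define
$$\alpha_{\max}=\max_{i\in[D]}\alpha_i^*,\qquad\Delta_t=\sum_{i\in[D]\setminus\mathbb M_t}\alpha_i^*Lr.$$

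Theorem 4.2 bounds the regret of any algorithm in the framework of Section 3, including (P1) and (P2). Its parameters are exactly those of [9]. We take $L>0$ and $\beta_t\ge0$, as is needed for the assumption and the algorithm to be defined.

**Theorem 4.2.** *Let $\delta\in(0,1)$, and let $\pi_t>0$ satisfy $\sum_{t\ge1}\pi_t^{-1}=1$. Set*
$$L=b\sqrt{\log(4Da/\delta)},\qquad\tau_t=d_tt^2Lr,\qquad\beta_t=2\log(4\pi_t/\delta)+2d_t\log\tau_t,$$
*and let $\beta_T^*=\max_{t\le T}\beta_t$ and $C_1=8/\log(1+\eta^{-2})$. Under Assumption 4.1, with probability at least $1-\delta/2$, simultaneously for all $T\ge1$,*
$$R_T\le\sqrt{C_1T\beta_T^*\gamma_T}+2\alpha_{\max}+\sum_{t=1}^T\Delta_t.\tag{2}$$

The theorem of Song et al. has $2\sum_t\Delta_t$ in place of $\sum_t\Delta_t$, and $1-\delta$ in place of $1-\delta/2$, so it follows at once. If all $\alpha_i^*\le1$, taking $\mathbb M_t=[D]$ recovers the GP-UCB bound [10, Theorem 2]. Taking instead $d_t=d$ and $r=1$ gives the additive term $TL(D-d)$, compared with $2TL(D-d)$ for Dropout [6].

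**Scope.** (P1) and (P2) hold exactly when the fill-in strategy is determined by $\mathcal H_t$ and the surrogate is the posterior of $f$ at the completed points. If $f$ does not depend on the unselected variables, this surrogate is the GP fitted on the selected variables alone. Otherwise, for a GP fitted in that way or for worst-case evaluations, (P1) is an idealization, both here and in [9]. Appendix B shows that the bound of [9] can fail without it.

**Insight.** The term $2d_t\log\tau_t$ in $\beta_t$ is usually explained by counting grid points. This requires rounding $\tau_t$ and choosing representatives inside the domain, as done carefully in [11]. In our proof, $\tau_t^{-d_t}$ is a ratio of volumes, so a non-integer $\tau_t$ and a general convex domain need no extra work.

## 5 Conclusion

In this paper, we prove the regret bound for general variable selection by comparing each sampled point with one random challenger. No grid is constructed, and confidence bounds are used at only two points per iteration.

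However, the result retains the limitations of the original theorem. It relies on the surrogate being a correct posterior, and the bound is linear in $T$ if important variables keep being left out. Analyzing a misspecified low-dimensional surrogate is a natural next step.

## Appendix A: Detailed Proof of Theorem 4.2

Write $u^*=x^*_{\mathbb M_t}$, $w_t=\beta_t^{1/2}\sigma_{t-1}(u^t)$ and $h_t=\alpha_{\max}/t^2+\Delta_t$. Let $E$ be the event that $\sup_x|\partial f/\partial x_i|\le\alpha_i^*L$ for all $i$. Assumption 4.1 gives $P(E^c)\le Dae^{-(L/b)^2}=\delta/4$.

On $E$, the mean value theorem gives $f(x^*)-f(x)\le\sum_i\alpha_i^*L|x_i^*-x_i|$ for all $x\in\mathcal X$. Taking $x$ to be the completion of $u\in\mathcal X_t$, we obtain
$$f_t(u)\ge f(x^*)-h_t\qquad\text{whenever }\|u-u^*\|_\infty\le r/\tau_t,\tag{3}$$
because the selected variables contribute at most $d_t\alpha_{\max}Lr/\tau_t=\alpha_{\max}/t^2$, and the others at most $\Delta_t$.

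Lemma A.1 shows that large regret at one iteration is unlikely.

**Lemma A.1.** *For every $t\ge1$, the event $B_t=E\cap\{r_t>2w_t+h_t\}$ has probability at most $\delta/(4\pi_t)$.*

*Proof.* Condition on $\mathcal H_t$ throughout. Draw $z$ uniformly from $\mathcal X_t$, with volume measured in its affine hull, independently of $(f,f_t)$. Consider the event
$$A=\{f_t(z)>f_t(u^t)+2w_t\}.$$

First fix $z$. Since $U_t(z)\le U_t(u^t)=\mu_{t-1}(u^t)+w_t$, the event $A$ requires $f_t(z)>U_t(z)$ or $f_t(u^t)<\mu_{t-1}(u^t)-w_t$. By (P1) and the Gaussian tail bound $P(\mathcal N(0,1)>c)\le\frac12e^{-c^2/2}$ for $c\ge0$,
$$P(A)\le e^{-\beta_t/2}=\tau_t^{-d_t}\,\frac{\delta}{4\pi_t}.\tag{4}$$

Next fix $(f,f_t)$ such that $B_t$ holds. By Eq. (3), every $u\in\mathcal X_t$ with $\|u-u^*\|_\infty\le r/\tau_t$ satisfies $f_t(u)>f_t(u^t)+2w_t$. This forces $\tau_t>1$, since otherwise we could take $u=u^t$. Hence the shrunken copy
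$$u^*+(\mathcal X_t-u^*)/\tau_t$$
lies in $\mathcal X_t$ by convexity, and consists of such points $u$. It contains $z$ with probability $\tau_t^{-\dim\mathcal X_t}\ge\tau_t^{-d_t}$. Averaging over $(f,f_t)$ gives
$$P(A)\ge\tau_t^{-d_t}\,P(B_t).\tag{5}$$

Comparing Eqs. (4) and (5), and then averaging over $\mathcal H_t$, proves the lemma. ∎

It remains to sum over the iterations, which we do as in [10].

*Proof of Theorem 4.2.* With probability at least $1-\delta/4-\sum_t\delta/(4\pi_t)=1-\delta/2$, the event $E$ holds and no $B_t$ does. Then $r_t\le2w_t+h_t$ for all $t$. As $\sum_tt^{-2}\le2$, for every $T$,
$$R_T\le\sum_{t=1}^T2w_t+2\alpha_{\max}+\sum_{t=1}^T\Delta_t.$$
By concavity, $v\log(1+\eta^{-2})\le\log(1+\eta^{-2}v)$ for $v\in[0,1]$. The Cauchy–Schwarz inequality, (P2) and Eq. (1) therefore give
$$\Big(\sum_{t=1}^T2w_t\Big)^2\le4T\beta_T^*\sum_{t=1}^Tv_t\le\frac{4T\beta_T^*\cdot2\gamma_T}{\log(1+\eta^{-2})}=C_1T\beta_T^*\gamma_T.$$
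This proves Eq. (2). ∎

The UCB comparison behind Eq. (4) and the final summation come from [10]. The difference from [9, 10] is Eq. (5), which takes the place of the grid, the union bound over it, and the rounding of the optimum. The factor 2 in front of $\Delta_t$ disappears because Eq. (3) goes directly from $x^*$ to a completed point.

## Appendix B: Discussion of the Posterior Properties

Consider the surrogate that discards the unselected coordinates of the data and performs ordinary GP regression on the rest.

**(P2) holds for product kernels.** Let $k(x,x')=\prod_ik_i(x_i,x_i')$ with $k_i(s,s)=1$, as for the squared exponential kernel, and let the surrogate use the factors indexed by $\mathbb M_t$. Let $\phi_j$ and $\psi_j$ be unit feature vectors of $x^j$ for the selected and unselected factors, respectively. Completing the square gives
$$v_t=\min_{c\in\mathbb R^{t-1}}\Big\|\phi_t\otimes\psi_t-\sum_{j<t}c_j\,\phi_j\otimes\psi_j\Big\|^2+\eta^2\|c\|^2.$$
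The same formula without the $\psi$ factors gives $\sigma_{t-1}^2(u^t)$. Apply the linear map $\phi\otimes\psi\mapsto\langle\psi,\psi_t\rangle\phi$, which has norm one, and replace $c_j$ by $c_j\langle\psi_j,\psi_t\rangle$. Neither term increases, so $\sigma_{t-1}^2(u^t)\le v_t$ however the sets $\mathbb M_t$ vary.

**(P1) cannot be omitted.** Let $\mathcal X=[0,1/2]^3$, $\eta=1$, $\pi_t=t(t+1)$, and
$$f(x)=\theta(\rho+x_2)+2\rho\,\xi x_3,$$
where $\theta,\xi$ are independent standard Gaussians. Assumption 4.1 holds with $a=1$, $b=\sqrt2$, $\alpha_1^*=0$, $\alpha_2^*\le1$ and $\alpha_3^*\le2\rho$. Let $p>0$ be the probability of $G=\{\theta>1,\ \theta+\xi<0\}$. Take $\delta=p/4$ and $\rho=1/(8L)$, so that $k(x,x)\le1$.

Select $\mathbb M_t=\{1\}$ for $t\le N$ and $\mathbb M_t=\{2\}$ afterwards, with worst-case fill-in. Let the surrogate use the kernel $k$ with the unselected coordinates set to zero. For $t>N$, this kernel is $(\rho+u)(\rho+u')$.

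On $G$, every evaluated point has $x_3=1/2$, and the first $N$ have $x_2=0$. If the first $n\ge N$ points all have $x_2=0$, then $U_{n+1}(u)=(\rho+u)W_n$, where
$$W_n=\frac{n\rho^2(\theta+\xi)+\rho\sum_{j\le n}\epsilon^j}{1+n\rho^2}+\sqrt{\frac{\beta_{n+1}}{1+n\rho^2}}.$$
The sequence $W_n$ does not depend on $N$, and tends almost surely to $\theta+\xi$. Thus, we can fix $N$ so that, with probability at least $p/2$, the event $G$ holds and $W_n<0$ for all $n\ge N$. By induction, the algorithm then keeps $x_2=0$ forever, and $R_T>T/2$ for all $T$.

On the other hand, $\beta_T^*=O(\log T)$, and $\gamma_T=O(\log T)$ because $k$ has rank two. Also, $2\Delta_t\le2\rho L=1/4$ for $t>N$. The bound of [9] is therefore at most $T/4+o(T)$, and for large $T$ it fails with probability at least $p/2>\delta$. Its statement must thus be read with the posterior convention that its proof uses, as we do in Section 3.
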